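# ON THE EXACT THRESHOLD FOR FINITE CONVERGENCE OF THE RELAXATION METHOD UNDER ALL ADMISSIBLE SELECTION RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a finite system of linear inequalities whose solution set has an interior point. Goffin gave two sufficient conditions on the parameter $\lambda$ for the relaxation method to terminate. We replace them by a necessary and sufficient one. Each such system has a threshold $\lambda_c\in[1,2)$ such that a parameter $\lambda\in(1,2]$ guarantees termination, for all starting points and all admissible selections of violated inequalities, if and only if $\lambda>\lambda_c$. For algebraic data the threshold can be computed to any accuracy. We also bound it by one explicit formula which contains both of Goffin's thresholds. For the maximal distance rule alone, $\lambda>\lambda_c$ is sufficient, but we do not claim that it is necessary.

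## SYNOPSIS

The relaxation method picks a violated inequality and moves along its normal by $\lambda$ times the violation. A selection is admissible if, infinitely often, the chosen violation is at least a fixed positive fraction of the largest one. The system is always finite, and its solution set $P$ is full dimensional.

Chapter I recalls the theorem of Goffin, with its threshold $\lambda^*$, and the related work.

Chapter II introduces the critical measure of a family of normals. Its main tool is a duality between the parameters $\lambda$ and $\lambda/(\lambda-1)$.

Chapter III contains the main theorem, (3.2.1), which identifies $\lambda_c$. When $\lambda^*>1$, we find that $\lambda_c<\lambda^*$ unless two constraints active at a common point of $P$ form Goffin's extremal wedge. If all normal cones have angular diameter at most $\theta\in[\pi/2,\pi)$, then $\lambda_c\le 1-\cos\theta$ in every dimension. The chapter ends by showing that periodic sequences of steps determine $\lambda_c$.

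Chapter IV treats the computation of $\lambda_c$, and random systems. For about $n/2$ random homogeneous inequalities in $R^n$, $\lambda^*$ tends to $2$ while $\lambda_c\le 8/5+o(1)$, both in probability.

The Appendix shows that, when the dimension is unrestricted, the explicit bounds cannot be lowered even for the maximal distance rule.

# CHAPTER I

# THE RELAXATION METHOD: WHERE THE QUESTION STANDS

## 1.0 Sufficient Versus Necessary

Goffin's bound [7] is the best one that can be stated in terms of the inner measure of a polyhedron. It does not tell which parameters work for a given system, or even whether they form an interval. It is also disconnected from his condition for obtuse corners. An orthant allows every $\lambda\in[1,2]$, but after an arbitrarily small perturbation the guaranteed range can shrink to a length of order $n^{-1/2}$. We determine the true range.

## 1.1 Preliminaries

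Let
$$P=\{x\in R^n\mid \langle a^i,x\rangle+b^i\ge0,\ i\in I\},$$
where $I$ is finite and non-empty, $\|a^i\|=1$, and $\dim P=n$. Quantities attached to $P$ refer to this particular system. We write $d_P(x)=\max_i\max\{0,-\langle a^i,x\rangle-b^i\}$. For $x\in\partial P$, $A(x)$ is the set of normals of the inequalities active at $x$.

(1.1.1) A *relaxation sequence* stops when $x_q\in P$. Otherwise it selects a violated inequality, with normal $a_q$ and violation $d_q>0$, and sets
$$x_{q+1}=x_q+\lambda_qd_qa_q .$$
It is *admissible* if it is finite or if $\limsup d_q/d_P(x_q)>0$. This is the class of [7, Corollary (3.3.3)]. It includes the *maximal distance rule*, for which $d_q=d_P(x_q)$.

(1.1.2) $P$ is *smooth enough* if $\langle a,a'\rangle\ge0$ whenever $a$ and $a'$ belong to the same $A(x)$. Its *inner measure* is
$$\nu=\min_{x\in\partial P}\ \max_{\|e\|=1}\ \min_{a\in A(x)}\langle a,e\rangle>0 .$$
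Put $\lambda^*=2/(1+2\nu\sqrt{1-\nu^2})$ if $\nu^2<1/2$, and $\lambda^*=1$ otherwise.

## 1.2 Earlier Results

The method goes back to Agmon [1] and to Motzkin and Schoenberg [13].

(1.2.1) **THEOREM** (Motzkin, Schoenberg). The maximal distance rule with $\lambda=2$ terminates.

(1.2.2) **THEOREM** (Goffin [7], Theorem (3.3.1), Corollary (3.3.3) and Addendum; see also [8]). An admissible sequence with constant parameter $\lambda$ terminates in each of two cases:

(i) $1\le\lambda\le2$, with $P$ smooth enough;

(ii) $\lambda^*<\lambda\le2$.

For $\lambda>2$, such a sequence cannot be both infinite and convergent.

The Addendum of [7] observes that a planar wedge attains $\lambda^*$, and that $\lambda=1$ is guaranteed to work only if $P$ is smooth enough. We therefore study $\lambda>1$.

We know of no later enlargement of the range in (1.2.2) for the unmodified method. Rates and complexity are studied in [9] and [12]. Other finitely convergent methods add a perturbation to the step; see [11] and its references. For $\lambda=2$ and arbitrary order, termination and a bound on the number of steps are given in [2] and [5]. Their induction on the number of halfspaces is the model for (2.3.2).

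A relaxation step is also an inelastic collision with restitution coefficient $\lambda-1$. Self-similar periodic solutions are a standard device in that subject [3], [6], and (2.2.1) is the familiar fact that time reversal inverts the coefficient. Theorem (3.3.1) is analogous to the Berger–Wang formula [4], which we do not use.

# CHAPTER II

# TOOLS

## 2.1 Runs and Chains

(2.1.1) A *family* is a finite non-empty set $A$ of unit vectors having an *interior vector*, that is, a vector $e$ with $\langle a,e\rangle>0$ for all $a\in A$. Each $A(x)$ is a family: take $e=z-x$ with $z$ interior to $P$.

If a sequence $u_{q+1}=u_q+\delta_qa_q$, with $a_q\in A$ and $\delta_q\ge0$, is bounded, then $\sum\delta_q<\infty$. This follows by taking inner products with $e$.

(2.1.2) A *$\lambda$-run* on $A$ is a finite or infinite sequence
$$u_{q+1}=u_q+\delta_qa_q,\qquad a_q\in A,\qquad \delta_q=-\lambda\langle a_q,u_q\rangle>0 .$$
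It may be stopped at any point. In a *weak* run, null steps $\delta_q=0$ are also allowed. In both cases
$$\|u_q\|^2-\|u_{q+1}\|^2=(2/\lambda-1)\,\delta_q^2. \tag{1}$$

(2.1.3) A *chain* on $A$ is an infinite sequence of steps $(a_q,\delta_q)$ with $a_q\in A$, $\delta_q>0$ and $\sum\delta_q<\infty$. Its *tails* are $w_q=\sum_{k\ge q}\delta_ka_k$, and its *level* is
$$\sup_q\frac{\|w_q\|^2-\|w_{q+1}\|^2}{\delta_q^2}=\sup_q\Big(\frac{2\langle a_q,w_q\rangle}{\delta_q}-1\Big).$$
The *critical measure* $\kappa(A)$ is the infimum of the levels of all chains on $A$.

A chain is *periodic* if $a_{q+N}=a_q$ and $\delta_{q+N}=\tau\delta_q$ for all $q$, with some $N\ge1$ and $\tau\in(0,1)$.

(2.1.4) **Example** (the wedge of [7, (A.1.2.1)]). Let $a,a'\in A$ and $\langle a,a'\rangle=2t-1$, so that $0<t\le1$. Alternate $a$ and $a'$, with $\delta_q=\tau^q$. Summing the geometric series gives the level
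$$t/\xi+(1-t)\xi,\qquad \xi=\frac{1-\tau}{1+\tau}.$$
Taking $a=a'$ and $\tau\to0$ shows that $\kappa(A)\le1$. If $t<1/2$, the choice $\xi^2=t/(1-t)$ gives $\kappa(A)\le2\sqrt{t(1-t)}<1$.

## 2.2 Conjugate Parameters

For $\lambda>1$, define $\lambda'$ by $1/\lambda+1/\lambda'=1$.

(2.2.1) **LEMMA.** If $u_0,\dots,u_N$ is a $\lambda$-run, then $-u_N,\dots,-u_0$ is a $\lambda'$-run, with the same steps in reverse order. The same holds for weak runs.

*Proof.* We have $\langle a_q,u_{q+1}\rangle=\delta_q-\delta_q/\lambda=\delta_q/\lambda'$ and $-u_q=-u_{q+1}+\delta_qa_q$. Q.E.D.

The next lemma turns a chain, which is subject only to inequalities, into a true run with a prescribed starting point.

(2.2.2) **LEMMA** (Duality). Let $\lambda>1$, and let $e$ be an interior vector of $A$. If $A$ has a chain of level at most $2/\lambda-1$, then some $\lambda'$-run starting at $-e$ is unbounded.

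*Proof.* Using the normals of the chain in their given order, define
$$v_0=-e,\qquad v_{q+1}=v_q+\omega_qa_q,\qquad \omega_q=\lambda'\max\{0,-\langle a_q,v_q\rangle\}.$$
The bound on the level says that $\langle a_q,w_q\rangle\le\delta_q/\lambda$, or $\langle a_q,w_{q+1}\rangle\le-\delta_q/\lambda'$. Also $-\langle a_q,v_q\rangle\le\omega_q/\lambda'$. Hence
$$\langle w_{q+1},v_{q+1}\rangle-\langle w_q,v_q\rangle=\omega_q\langle a_q,w_{q+1}\rangle-\delta_q\langle a_q,v_q\rangle\le0 .$$
Thus $\langle w_q,v_q\rangle\le-\langle w_0,e\rangle<0$ for all $q$. Since $w_q\to0$, we get $\|v_q\|\to\infty$. Deleting the steps with $\omega_q=0$ leaves the required run. Q.E.D.

## 2.3 Regular Runs

Let $\emptyset\ne B\subseteq A$ and $L\ge1$. A weak run on $B$ is *$(B,L)$-regular* if it starts at a non-zero point of the span of $B$, and every $L$ consecutive steps use all the vectors of $B$. It is *regular* if this holds for some $B$ and $L$.

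(2.3.1) **LEMMA.** There is $c=c(B)>0$ such that every infinite $(B,L)$-regular weak $\lambda$-run, with $\lambda>1$, satisfies
$$\delta_q+\dots+\delta_{q+L-1}\ge c\|u_q\|>0\quad\text{for all }q .$$

*Proof.* The linear map $u\mapsto u-\lambda\langle a,u\rangle a$ is invertible, so $u_q\ne0$. Choose $c>0$ with $\max_{a\in B}|\langle a,u\rangle|\ge c\|u\|$ on the span of $B$. For some $k$ with $q\le k<q+L$,
$$c\|u_q\|\le|\langle a_k,u_q\rangle|\le|\langle a_k,u_k\rangle|+\|u_k-u_q\|\le\delta_k+\sum_{q\le j<k}\delta_j .$$
Q.E.D.

(2.3.2) **LEMMA.** Let $\lambda>1$. Suppose there are $\lambda_j\to\lambda$ and $\lambda_j$-runs on $A$ whose numbers of steps tend to infinity. Then there is an infinite regular weak $\lambda$-run.

*Proof.* Let $B\subseteq A$ be minimal among the subsets which satisfy the hypothesis, and take such runs on $B$. By minimality there is an integer $L$ such that no $\mu$-run on a proper subset of $B$, with $|\mu-\lambda|<1/L$, has $L$ steps. For large $j$, every $L$ consecutive steps of the $j$-th run therefore use all of $B$.

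Project these runs orthogonally on the span of $B$, which changes no step, and scale their starting points to unit length. By a diagonal argument we may assume that the starting points converge and that, for each $q$, the $q$-th normal is eventually constant. Then each point of the runs converges. The limits form an infinite $(B,L)$-regular weak $\lambda$-run. Q.E.D.

## 2.4 Bounds on the Critical Measure

(2.4.1) Two numbers $s,t\ge0$ form a *minorizing pair* for $A$ if
$$Z(y):=\Big\|\sum_{a\in A}y_aa\Big\|^2-s\sum_{a\in A}y_a^2-t\Big(\sum_{a\in A}y_a\Big)^2\ge0\quad\text{for all }y\ge0 .$$
Let $Z(y,y')$ be the associated symmetric bilinear form, and let $1_a$ denote a coordinate vector. Then $p:=1-s-t=Z(1_a)\ge0$. Since $Z(y+\alpha y')\ge0$ for all $\alpha\ge0$,
$$Z(y,y')\ge-\sqrt{Z(y)Z(y')}\qquad(y,y'\ge0). \tag{2}$$
It follows that $Z(y+\delta1_a)\ge(\sqrt p\,\delta-\sqrt{Z(y)})^2$, and so
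$$\sqrt{Z(y+\delta1_a)}+\sqrt{Z(y)}\ge\sqrt p\,\delta\qquad(y\ge0,\ \delta\ge0). \tag{3}$$

(2.4.2) **THEOREM.** If $(s,t)$ is a minorizing pair for $A$, then $\kappa(A)\ge s+2\sqrt{t(1-s-t)}$.

*Proof.* Take a chain of finite level $\ell$, and put $\gamma=\ell-s$ and $g=2\sqrt{tp}$. We must show that $\gamma\ge g$. Define
$$y_q=\sum_{k\ge q}\delta_k1_{a_k},\qquad T_q=\sum_{k\ge q}\delta_k,\qquad S_q=\sum_{k\ge q}\delta_k^2,\qquad h_q=\frac{S_q}{T_q^2}\in(0,1].$$
Summing the inequalities which define the level gives $\|w_q\|^2\le\ell S_q$. Also $\|y_q\|^2\ge S_q$. Hence
$$0\le Z(y_q)\le(\gamma h_q-t)\,T_q^2. \tag{4}$$
In particular $\gamma\ge0$, which settles the case $g=0$. Assume now that $g>0$ and $\gamma\le g$. We show that $\gamma=g$.

Let $\tau_q=T_{q+1}/T_q\in(0,1)$ and $\xi_q=\delta_q/(T_q+T_{q+1})=(1-\tau_q)/(1+\tau_q)$. The identity $S_q=S_{q+1}+\delta_q^2$ becomes
$$h_q=\tau_q^2h_{q+1}+(1-\tau_q^2)\xi_q. \tag{5}$$
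Put $H=\max\{h_q,h_{q+1}\}$. By (3) and (4), $\sqrt p\,\delta_q\le(T_q+T_{q+1})\sqrt{\gamma H-t}$. Therefore
$$\gamma H\ge t+p\xi_q^2=g\xi_q+(\sqrt p\,\xi_q-\sqrt t)^2, \tag{6}$$
and so $H\ge\xi_q$. If $h_q>h_{q+1}$, then (5) would give $H=h_q<\xi_q$. Hence $h_q$ is non-decreasing and $H=h_{q+1}$.

By (5), the terms $(1-\tau_q^2)(h_{q+1}-\xi_q)=h_{q+1}-h_q$ have sum at most $1$. With (6) this yields
$$\sum_q(1-\tau_q^2)\Big[(g-\gamma)h_0+(\sqrt p\,\xi_q-\sqrt t)^2\Big]\le g. \tag{7}$$
But $T_q\to0$ means that $\prod\tau_q=0$, so $\sum(1-\tau_q^2)=\infty$. Hence $\gamma=g$. Q.E.D.

If $e$ is a unit interior vector, then $(0,\min_a\langle a,e\rangle^2)$ is a minorizing pair, and so is any smaller pair. Together with (2.1.4), this gives $0<\kappa(A)\le1$.

(2.4.3) **LEMMA.** Let $(0,t)$ be a minorizing pair with $0<t<1/2$. If some chain has level $2\sqrt{t(1-t)}$, then $\langle a,a'\rangle=2t-1$ for some $a,a'\in A$.

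*Proof.* Keep the notation above, now with $\gamma=g$, and put $\xi=\sqrt{t/p}<1$. Call step $q$ *long* if $\xi_q\ge\xi/2$. By (7), the sum of $1-\tau_q^2$ over the other steps is finite. Hence there are infinitely many long steps.

For long steps, $1-\tau_q^2\ge\xi_q\ge\xi/2$. Along them, (7) gives $\xi_q\to\xi$, and (5) gives $h_{q+1}-\xi_q\to0$. Thus $h_q$ increases to $\xi$. Since $g\xi=2t$, (4) gives $Z(y_q)\le tT_q^2$ for all $q$.

Let $q<r$ be consecutive long steps, with $q\to\infty$. Then $T_r/T_{q+1}\to1$, so $y_{q+1}-y_r=o(T_{q+1})$. Divide $y_q,y_{q+1},y_{r+1}$ by $T_{q+1}$, and pass to a convergent subsequence on which $a_q=a$ and $a_r=a'$ are fixed. The limits $y^-,y,y^+$ are non-negative, have coordinate sums $T^-,1,T^+$, and satisfy
$$y^-=y+\xi(1+T^-)1_a,\qquad y^+=y-\xi(1+T^+)1_{a'},$$
$$Z(y)\le t,\qquad Z(y^\pm)\le t(T^\pm)^2 .$$
As $\sqrt p\,\xi=\sqrt t$, (3) forces equality in these three inequalities. Expanding $Z(y^-)$ and $Z(y^+)$ then gives
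$$Z(1_a,y)=-\sqrt{pt},\qquad Z(1_{a'},y)=\sqrt{pt}.$$
The vector $y^0=y-\xi1_{a'}=y^++\xi T^+1_{a'}$ is non-negative, and $Z(y^0)=t-2t+t=0$. By (2),
$$0\le Z(1_a,y^0)=-\sqrt{pt}-\xi Z(1_a,1_{a'}).$$
So $Z(1_a,1_{a'})\le-p$, and (2) gives the opposite inequality. Hence $\langle a,a'\rangle=t-p=2t-1$. Q.E.D.

# CHAPTER III

# THE RELAXATION METHOD

## 3.1 Relaxation With Respect to a Cone

(3.1.1) **THEOREM.** Let $A$ be a family with interior vector $e$, and let $1<\lambda\le2$.

(i) If $2/\lambda-1<\kappa(A)$, the numbers of steps of all $\lambda$-runs and all $\lambda'$-runs have a common finite bound.

(ii) If $2/\lambda-1\ge\kappa(A)$, there is an infinite regular weak $\lambda$-run. Its non-null steps form a chain of level exactly $2/\lambda-1$, and an infinite $\lambda$-run with $u_q\to0$ and $\limsup\delta_q/\|u_q\|>0$. Moreover, some $\lambda'$-run starting at $-e$ is unbounded.

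*Proof.* Consider first any infinite regular weak $\lambda$-run. By (1), $\|u_q\|$ is non-increasing, so $\sum\delta_q<\infty$ by (2.1.1). Lemma (2.3.1) then gives $u_q\to0$. It also shows that among any $L$ consecutive steps there is one with $\delta_k\ge(c/L)\|u_k\|>0$. The non-null steps therefore form a chain with tails $-u_q$, and its level is $2/\lambda-1$ by (1).

(i) If there were arbitrarily long $\lambda$-runs, Lemma (2.3.2) and the preceding paragraph would give a chain of level less than $\kappa(A)$. The bound passes to $\lambda'$-runs by (2.2.1).

(ii) Choose $\lambda_j\to\lambda$ with $1<\lambda_j<\lambda$. Since $2/\lambda_j-1>\kappa(A)$, there is a chain of level at most $2/\lambda_j-1$. Lemma (2.2.2) gives an infinite $\lambda_j'$-run. Reversing its first $j$ steps gives a $\lambda_j$-run with $j$ steps. Now (2.3.2) supplies an infinite regular weak $\lambda$-run, to which the first paragraph applies. The last assertion follows from (2.2.2), applied to the resulting chain. Q.E.D.

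Thus a single starting point decides the question: all $\lambda$-runs are finite if and only if the tree of $\lambda'$-runs starting at $-e$ is finite.

(3.1.2) **COROLLARY.** Let the system be homogeneous, with set of normals $A$, and let $\lambda>1$, possibly greater than $2$. All relaxation sequences with constant parameter $\lambda$, admissible or not, terminate if and only if $|2/\lambda-1|<\kappa(A)$.

*Proof.* These sequences are runs, and $2/\lambda'-1=-(2/\lambda-1)$. Apply (3.1.1) to whichever of $\lambda,\lambda'$ lies in $(1,2]$. Q.E.D.

## 3.2 The Exact Range of Finite Convergence for a Polyhedron

There are finitely many families $A(x)$. Define
$$\kappa(P)=\min_{x\in\partial P}\kappa(A(x)),\qquad \lambda_c=\frac2{1+\kappa(P)}\in[1,2).$$

(3.2.1) **THEOREM.** Let $P$ be full dimensional and defined by a finite system.

(i) If $\lambda_c<\lambda\le2$, every admissible sequence with all $\lambda_q\in[\lambda,2]$ terminates.

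(ii) If $1<\lambda\le\lambda_c$, some admissible sequence with constant parameter $\lambda$ is infinite.

(iii) If $(s,t)$ is a minorizing pair for every $A(x)$, then
$$\lambda_c\le\frac2{1+s+2\sqrt{t(1-s-t)}} .$$

(iv) $\lambda_c=1$ if and only if $P$ is smooth enough.

(v) $\lambda_c\le\lambda^*$. When $\lambda^*>1$, equality holds if and only if some $A(x)$ contains two normals with $\langle a,a'\rangle=2\nu^2-1$.

The reduction to the active constraints follows [7, Lemma (3.3.2)]. We need it in the following form.

(3.2.2) **LEMMA.** Let an infinite admissible sequence with all $\lambda_q\ge\lambda\ge1$ converge to $x^*$. Then $x^*\in\partial P$, and $A(x^*)$ has a chain of level at most $2/\lambda-1$.

*Proof.* Put $\delta_q=\lambda_qd_q$. Since $d_q\le\delta_q\to0$, admissibility gives $d_P(x_q)\to0$ along a subsequence. Hence $x^*\in P$, and $x^*\in\partial P$ because $x_q\notin P$.

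From some index on, only inequalities active at $x^*$ are violated. By (2.1.1) the remaining steps form a chain on $A(x^*)$. Its tails are $w_q=x^*-x_q$, and $\langle a_q,w_q\rangle=d_q\le\delta_q/\lambda$. Q.E.D.

*Proof of Theorem (3.2.1).*

(i) Suppose the sequence is infinite. Let $P$ contain a ball with center $z$ and radius $r>0$. Then $\langle a_q,x_q-z\rangle\le-d_q-r$. As $\delta_q=\lambda_qd_q\le2d_q$,
$$\|x_{q+1}-z\|^2\le\|x_q-z\|^2-2r\delta_q .$$
So $\sum\delta_q<\infty$ and the sequence converges. Lemma (3.2.2) gives $\kappa(P)\le2/\lambda-1$, which contradicts $\lambda>\lambda_c$.

(ii) Choose $x^*$ with $\kappa(A(x^*))=\kappa(P)$, and take the infinite $\lambda$-run of (3.1.1)(ii) on $A(x^*)$. Then $x_q=x^*+u_q$ is a relaxation sequence for $P$, with $d_q=\delta_q/\lambda$. It is admissible because $d_P(x_q)\le\|u_q\|$.

(iii) This is Theorem (2.4.2).

(iv) If $P$ is smooth enough, $(1,0)$ is a minorizing pair for every $A(x)$, and (iii) gives $\lambda_c=1$. Otherwise (2.1.4) gives $\kappa(P)<1$.

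(v) With $t=\min\{\nu^2,1/2\}$, the pair $(0,t)$ is minorizing for every $A(x)$. So (iii) gives $\lambda_c\le\lambda^*$.

Let $\nu^2<1/2$. If $\lambda_c=\lambda^*$, then (3.1.1)(ii) with $\lambda=\lambda^*$ gives a chain of level $2\nu\sqrt{1-\nu^2}$ on some $A(x)$. Lemma (2.4.3) provides the two normals. Conversely, two such normals give $\lambda_c\ge\lambda^*$ by (2.1.4). Q.E.D.

*Remark.* Goffin's two thresholds are the cases $s=1$ and $s=0$ of (iii). His assertion for $\lambda>2$ follows from (3.2.2), since no chain has negative level.

(3.2.3) **COROLLARY.** Let $\pi/2\le\theta<\pi$. If any two non-zero vectors in the same normal cone of $P$ make an angle at most $\theta$, then
$$\lambda_c\le1-\cos\theta .$$

*Proof.* Fix $x\in\partial P$ and $y\ge0$. Split $A(x)$ into two parts, and let $u$ and $v$ be the corresponding parts of $\sum y_aa$. Both $-u$ and $-v$ lie in the normal cone at $x$, so $2\langle u,v\rangle\ge\cos\theta\,(\|u\|^2+\|v\|^2)$. Hence
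$$\|u+v\|^2\ge s\|u-v\|^2,\qquad s=\frac{1+\cos\theta}{1-\cos\theta}.$$
The average of $\|u-v\|^2$ over all splittings is $\sum y_a^2$. Thus $(s,0)$ is a minorizing pair, and $2/(1+s)=1-\cos\theta$. Q.E.D.

This bound depends neither on the dimension nor on the number of inequalities. It tends to $1$ as $\theta\to\pi/2$, which removes the discontinuity noted in 1.0.

## 3.3 Periodic Chains

(3.3.1) **THEOREM.** For every family $A$, $\kappa(A)$ is the infimum of the levels of the periodic chains on $A$.

*Proof.* If $\kappa=\kappa(A)=1$, use (2.1.4). Otherwise let $\lambda=2/(1+\kappa)\in(1,2)$, and fix $\Delta>0$. We construct a periodic chain of level at most $\kappa+2\Delta$. Very short steps cannot absorb the error made in closing up a run, so we first find a run in which they are rare.

*a) Choice of a run.* By (3.1.1)(ii) and (2.2.1), for some $B$ and $L$ there are arbitrarily long $(B,L)$-regular weak $\lambda'$-runs. Let $X$ be the set of data $(v_0;a_0,a_1,\dots)$, with $\|v_0\|=1$, which generate an infinite such run $v_{q+1}=v_q+\omega_qa_q$. In the product topology, $X$ is a decreasing intersection of non-empty compact sets. It is therefore a non-empty compact metrizable space.

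Dropping the first step and rescaling maps $X$ continuously into itself. This map has an ergodic invariant probability measure. For that measure, almost every point is recurrent, and almost every point visits a given Borel set with frequency equal to its measure (see [14]).

By (1), $\|v_{q+1}\|^2=\|v_q\|^2+\kappa\omega_q^2$. With (2.3.1), this gives $\|v_{q+L}\|^2\ge(1+\kappa c^2/L)\|v_q\|^2$. So there are $c_0>0$ and $\rho>1$ with $\|v_q\|\ge c_0\rho^{2q}$ throughout $X$.

Put $M=1+1/\Delta$. The sets $\{0<\omega_0<\eta\}$ decrease to the empty set as $\eta\downarrow0$. Fix $\eta$ for which this set has measure less than $\log\rho/\log M$. Call step $q$ *short* if $0<\omega_q<\eta\|v_q\|$, and let $n_q$ count the short steps of index less than $q$. We can then choose a point of $X$ and a constant $C$ such that
$$M^{n_q}\le C\rho^q\ \text{ for all }q,\qquad v_N/\|v_N\|\to v_0\ \text{ along a subsequence}.$$

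*b) Removal of steps.* Let $E_0=\varepsilon=\Delta\eta c_0/C$. If $\Delta\omega_q\ge E_q$, keep step $q$ and put $E_{q+1}=E_q$. Otherwise discard it and put $E_{q+1}=E_q+\omega_q$.

We claim that $E_q\le\varepsilon M^{n_q}$. If this holds at $q$, then $E_q\le\varepsilon C\rho^q\le\Delta\eta\|v_q\|$. A discarded step is therefore null or short, and in the second case $E_{q+1}\le ME_q$. The claim follows by induction.

Let $W_q$ be the sum of $\omega_ka_k$ over the kept steps $k<q$. Then
$$\|v_q-v_0-W_q\|\le E_q-\varepsilon=o(\|v_q\|). \tag{8}$$
By recurrence, there is $N$ such that $W_N\ne0$ and $f=W_N/\|W_N\|$ satisfies $\|f-v_0\|\le\varepsilon$.

*c) Closing up.* List the kept steps of index less than $N$ in decreasing order of index. Repeat this list indefinitely, multiplying the lengths by $\tau$ at each repetition, where $\tau/(1-\tau)=1/\|W_N\|$. This is a periodic chain, and its periods after the first sum to $f$.

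The tail which begins with step $q$ in the first period is $f+W_{q+1}$. By (8), it lies within $E_{q+1}=E_q\le\Delta\omega_q$ of $v_{q+1}$. Since $\langle a_q,v_{q+1}\rangle=\omega_q/\lambda$,
$$\langle a_q,f+W_{q+1}\rangle\le(1/\lambda+\Delta)\,\omega_q .$$
The later periods are scaled copies of the first. Hence the level is at most $\kappa+2\Delta$. Q.E.D.

# CHAPTER IV

# WHAT IS GAINED?

## 4.1 Computing the Threshold

(4.1.1) **THEOREM.** There is an algorithm which, given a system as in 1.1 with real algebraic coefficients, computes $\lambda_c$ to any prescribed accuracy.

*Proof.* Linear programming gives the families $A(x)$ and an interior vector $e$ for each. For each family $A$, run two searches in parallel, in exact arithmetic.

The first enumerates the periodic chains with rational lengths and rational $\tau$. The level of a periodic chain is the maximum of finitely many continuous functions of these data. By (3.3.1), the search gives upper bounds tending to $\kappa(A)$.

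The second interleaves, over all rational $\lambda\in(1,2]$, the explorations of the trees of $\lambda'$-runs starting at $-e$. By (3.1.1), an exploration ends exactly when $2/\lambda-1<\kappa(A)$. This gives lower bounds tending to $\kappa(A)$.

Stop when the two bounds are close enough. Q.E.D.

No bound on the running time is claimed.

## 4.2 Random Systems

(4.2.1) **THEOREM.** Let $a^1,\dots,a^m$ be independent and uniform on the unit sphere of $R^n$, let $b^i=0$, and let $n\to\infty$ with $m/n\to\alpha\in(0,2)$. For every $\varepsilon>0$, with probability tending to one, $P$ is full dimensional and
$$\lambda^*>2-\varepsilon,\qquad \lambda_c<\frac2{1+(1-\sqrt{\alpha/2})^2}+\varepsilon .$$

*Proof.* Obtain the $a^i$ by normalizing the columns of an $n\times m$ standard Gaussian matrix $\Gamma$. Gordon's inequality [10] states that, for a closed subset $\Sigma$ of the unit sphere of $R^m$,
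$$E\min_{y\in\Sigma}\|\Gamma y\|\ge E\|\zeta_n\|-E\max_{y\in\Sigma}\langle\zeta_m,y\rangle ,$$
where $\zeta_k$ is standard Gaussian in $R^k$. Take for $\Sigma$ the non-negative unit vectors. The maximum is at most the norm of the positive part of $\zeta_m$, so its expectation is at most $\sqrt{m/2}$.

The minimum is a 1-Lipschitz function of $\Gamma$, and so has variance at most $1$. Also $E\|\zeta_n\|\sim\sqrt n$, and the largest column norm is $(1+o(1))\sqrt n$ in probability. Hence, in probability,
$$\sigma:=\min_{y\in\Sigma}\Big\|\sum y_ia^i\Big\|\ge1-\sqrt{\alpha/2}-o(1).$$
When $\sigma>0$, the origin is outside the convex hull of the normals, so $\dim P=n$. Apply (3.2.1)(iii) to the pair $(\sigma^2,0)$.

Finally, $\nu\le\|m^{-1}\sum a^i\|$, and the mean square of the right side is $1/m$. So $\lambda^*\to2$ in probability. Q.E.D.

## 4.3 Conclusions

For admissible selections, the parameters in $(1,2]$ which guarantee termination form exactly the interval $(\lambda_c,2]$. The guarantee applies in particular to the maximal distance rule, for which it enlarges the range (1.2.2)(ii) outside the case described in (3.2.1)(v).

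The infinite sequence of (3.2.1)(ii) need not follow that rule. We have not determined the exact range of the maximal distance rule on an individual system.

# APPENDIX

## Examples of Infinite Convergence Under the Maximal Distance Rule

Let $a^0,\dots,a^{m-1}$ be a family with $\langle a^i,a^j\rangle=G_{i-j}$, indices being taken modulo $m$. Let $P=\{x\mid\langle a^i,x\rangle\ge0\text{ for all }i\}$. For $0<\tau<1$, put
$$x_q=-\sum_{k\ge q}\tau^ka^k,\qquad R_j=\sum_{k\ge0}\tau^kG_{k-j}.$$
Then $-\langle a^{q+j},x_q\rangle=\tau^qR_j$. If $R_0=1/\lambda$ and all $R_j\le R_0$, the points $x_q$ form an infinite maximal distance sequence with parameter $\lambda$.

$R_0$ is continuous in $\tau$ and tends to $1$ as $\tau\to0$. To achieve $R_0=1/\lambda$ for a given $\lambda>1$, it thus suffices to find $\tau$ with $2R_0-1<2/\lambda-1$.

**(A.1) The bound (3.2.1)(iii).** Let $s,t\ge0$, $s+t>0$, and $t<p=1-s-t$. (If $t\ge p$, a minorizing pair $(s,t)$ can be replaced by $(s+t-p,p)$, which gives $\lambda_c=1$.) Take $m$ even, with $m=2$ if $s=0$, and
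$$a^j=\big(\sqrt t,\ (-1)^j\sqrt p,\ \sqrt s\,1_j\big)\in R^{2+m}.$$
These vectors form a family with minorizing pair $(s,t)$. For $0\le j<m$,
$$R_j=\frac{s\tau^j}{1-\tau^m}+\frac t{1-\tau}+\frac{(-1)^jp}{1+\tau}\le R_0 .$$
With $\xi=(1-\tau)/(1+\tau)$,
$$2R_0-1=s\,\frac{1+\tau^m}{1-\tau^m}+\frac t\xi+p\xi .$$
The infimum over $\tau$ and $m$ is $s+2\sqrt{tp}$. Hence every $\lambda$ with $1<\lambda<2/(1+s+2\sqrt{tp})$ fails on one of these cones.

**(A.2) The bound (3.2.3).** Let $\pi/2<\theta<\pi$ and $s=(1+\cos\theta)/(1-\cos\theta)$. For $m\ge2L$, let $F$ be the circulant matrix which averages $L$ cyclically consecutive coordinates. The matrix $Q=FF^T$ has eigenvalues in $[0,1]$. Its entries are $Q_j=\max\{L-|j|,0\}/L^2$, where $|j|$ is the cyclic distance to $0$. Put
$$G=(1+\beta)\,\mathrm{Id}-(1-s)Q,\qquad\beta=(1-s)/L .$$
This matrix has unit diagonal and eigenvalues in $[s+\beta,1+\beta]$. It is therefore the Gram matrix of linearly independent unit vectors, which form a family.

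For $u=\sum y_ja^j$ and $v=\sum y_j'a^j$ with $y,y'\ge0$,
$$\|u+v\|^2\ge(s+\beta)\|y+y'\|^2\ge(s+\beta)\|y-y'\|^2\ge\frac{s+\beta}{1+\beta}\|u-v\|^2\ge s\|u-v\|^2 .$$
For unit $u$ and $v$ this reads $\langle u,v\rangle\ge\cos\theta$. So $P$ satisfies the hypothesis of (3.2.3).

For $0<j<m$ we have $G_j\le0$ and $R_j=G_j+\tau R_{j-1}$. Thus $R_j\le\tau^jR_0\le R_0$ whenever $R_0>0$. Letting first $m\to\infty$ and then $\tau\to1$,
$$2R_0-1\ \longrightarrow\ 1-2(1-s)\sum_{k=1}^{L-1}Q_k=s+\beta .$$
Since $L$ is arbitrary, every $\lambda$ with $1<\lambda<1-\cos\theta$ fails on one of these cones.
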